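\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}

\begin{document}

\title{Minimax goodness-of-fit test of coarse structural nested mean models with diffusion confounders and a nonsmooth Markov treatment hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubly robust tests of a treatment effect model rely on a correct model for either treatment initiation or the untreated outcome. We show that random fluctuation of the confounders can take the place of both models. Suppose that, before treatment, the outcome and $d$ confounders are observed continuously, and that the confounders follow a uniformly elliptic diffusion on a torus, started before follow-up, with an unknown Lipschitz diffusion matrix. Suppose that the drift of the confounders, the drift of the outcome and the hazard of initiation are bounded functions of time and the current confounders. These three functions are unknown and need only be measurable. For a linear treatment effect model and finitely many overidentifying restrictions with continuous, nondegenerate weights, we prove that the smallest uniformly detectable violation of the restrictions has exact order $n^{-1/2}$ if $d\le6$ and $n^{-4/(d+2)}$ if $d>6$. For $d\le5$ and a nonsingular variance, we obtain a test statistic with a chi-squared limit and an asymptotically normal estimator of the treatment effect.
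\end{abstract}

\section{Introduction}

When a treatment cannot be randomized, its effect must be learned from patients whose physicians decide when to start it. These decisions respond to evolving markers that also predict the outcome. Coarse structural nested mean models (Robins, 1998; Lok and DeGruttola, 2012) are designed for this setting. They parametrize the effect of starting treatment at a given time among the patients who start then. Yang and Lok (2015) proposed to check the parametrization with an overidentification test in the manner of Hansen (1982). Their null hypothesis has two parts: the treatment effect model is right, and at least one of two parametric nuisance models is right. A rejection does not say which part has failed.

One would like to test the first part alone. With unrestricted continuous confounders this is impossible. Treatment effects cannot then be estimated uniformly consistently (Robins and Ritov, 1997), and valid tests of conditional independence have no power (Shah and Peters, 2020). Existing methods therefore use parametric or semiparametric nuisance models (Lok, 2008; Yang, 2018), convergence rates for both nuisance estimators (Christgau et al., 2023), or assumed smoothness (Robins et al., 2008, 2017; Bonvini et al., 2024).

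This article gives a test that needs no functional form, smoothness or estimation rate for either nuisance function, and determines the best power rate of any such test. The assumptions concern instead the way in which the confounders move. Before treatment, $d$ continuously observed confounders follow a uniformly elliptic diffusion on a torus, started before follow-up, with an unknown Lipschitz diffusion matrix. Their drift, the drift of the continuously observed outcome, and the hazard of initiation are arbitrary bounded measurable functions of time and the current confounders. In this model the hazard cannot be estimated uniformly consistently in mean square. Nevertheless, for a linear treatment effect model and a fixed set of restrictions satisfying a rank condition, violations of order
\begin{equation}\label{rate}
\varepsilon_n=\max\{n^{-1/2},\,n^{-4/(d+2)}\}
\end{equation}
can be detected. For continuous, linearly independent weights, no test improves this order. Thus the parametric rate is attainable if and only if $d\le6$. For $d\le5$ and a nonsingular variance, the usual chi-squared calibration is valid. Our assumptions neither imply nor are implied by those of Yang and Lok.

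Several of our tools have precedents. The estimator is a higher-order influence function estimator (Robins et al., 2008, 2017), with independent subsamples for its factors as in Newey and Robins (2018). Its leading term uses weights that depend only on the current state, as in Markov off-policy evaluation (Kallus and Uehara, 2020). Statistical gains from ellipticity appear in Dalalyan and Rei{\ss} (2007) and in Mou (2025), who treats policy evaluation with smooth coefficients and no confounded stopping. The lower bound couples the signs of two perturbations, following Robins et al. (2009). Two further steps are needed here. The Fokker--Planck equation is used to make the adjoint of the estimating operator as regular as the operator itself. A Doob transform is used to hide the perturbation of the hazard from every patient who remains untreated.

\section{Motivating problem and basic setup}

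\subsection{The motivating problem}

In the HIV study of Yang and Lok (2015), the outcome is the CD4 count, and the main time-varying confounders are the CD4 count and the viral load. In their simulations the untreated count is a random walk, and initiation depends on its current value. We study a continuous-time version of this design on a compact state space, in which the drifts and the initiation rule are left unspecified.

\subsection{Notation and assumptions}

Follow-up takes place over $[0,1]$. Let $L_t\in\mathbb T^d=(\mathbb R/\mathbb Z)^d$ and $Y_t\in\mathbb R$ be the confounders and the outcome at time $t$ had the patient never been treated. Let $T\in(0,1]\cup\{\infty\}$ be the initiation time and $S=\min(T,1)$. Let $Y$ be the outcome actually seen at time $1$, so that $Y=Y_1$ if $T=\infty$. We observe $n$ independent copies of $(\mathcal H,Y)$, where $\mathcal H=\{T,(L_t,Y_t)_{0\le t\le S}\}$.

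Fix a known constant $B\ge10$. The model $\cP$ consists of the laws satisfying the following conditions, all in one filtration $(\mathcal F_t)$.
\begin{itemize}
\item[(C1)] For $-1\le t\le1$, $dL_t=b(t,L_t)dt+a(t,L_t)^{1/2}dW_t$, where $W$ is a Brownian motion and $L_{-1}$ has any law. Here $|b|\le B$, the symmetric matrix $a$ has eigenvalues in $[1/B,B]$, and $|a(t,l)-a(s,l')|\le B(|t-s|^{1/2}+|l-l'|)$.
\item[(C2)] For $0\le t\le1$, $dY_t=c(t,L_t)dt+dM_t$, where $|c|\le B$ and $M$ is a continuous martingale with $d\langle M\rangle_t\le B\,dt$.
\item[(C3)] The process $1(T\le t)$ has intensity $\lambda(t,L_t)1(T\ge t)$, where $0\le\lambda\le B$.
\item[(C4)] $E(Y-Y_S)^4\le B$.
\end{itemize}
The functions $b$, $c$ and $\lambda$ are only measurable. The absence of unmeasured confounding is expressed by the common filtration: $W$ and $M$ remain martingales when the treatment history is revealed. They may be correlated, so $Y_t$ may be a smooth function of $L_t$. The interval $[-1,0]$ represents the unobserved time between onset of disease and enrolment. Nothing is assumed about the confounders under treatment.

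We write $P_n$ for the empirical measure, $\cQ=[0,1]\times\mathbb T^d$, and $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\cQ)$. Inside a time integral, a function on $\cQ$ is evaluated at $(t,L_t)$.

\subsection{Coarse structural nested mean model}

On $\{T\le1\}$ the treatment effect is $\gamma=E(Y-Y_1\mid\mathcal H)$. The null hypothesis is
\[
H_0:\quad \gamma=x^\top\psi\quad\text{for some }\psi\in\mathbb R^m ,
\]
where $x$ is a known function of $\mathcal H$ with $|x|\le B$. The model tested by Yang and Lok corresponds to $x=(1-T)(1,T)^\top$. We allow $m=0$, which is the hypothesis of no effect.

Choose weights $q=q(\mathcal H)\in[-1,1]^{m+\nu}$ with $\nu\ge1$, and set $q=0$ and $x=0$ if $T=\infty$. Define
\[
g=E(q\gamma),\qquad D=E(qx^\top),\qquad \Lambda(P)=\min_\psi|g-D\psi| .
\]
Then $\Lambda(P)$ measures the violation of the $\nu$ overidentifying restrictions, and it vanishes under $H_0$. Let $\cP_*$ be the set of $P\in\cP$ for which every singular value of $D$ is at least $1/B$.

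\subsection{The unbiased estimating equation}

Let $p(t,\cdot)$ be the subprobability density of $L_t$ on $\{T>t\}$. Define
\begin{align}
Au&=-p\,\partial_tu-\tfrac12pa:\nabla^2u-pb\cdot\nabla u,\label{A}\\
A'\omega&=p\,\partial_t\omega-\tfrac12pa:\nabla^2\omega+\{pb-\nabla\cdot(pa)\}\cdot\nabla\omega-p\lambda\omega,\label{Ap}
\end{align}
for functions with $u(1,\cdot)=0$ and $\omega(0,\cdot)=0$. These operators are invertible and adjoint to each other; see Section S1. Let $v=A^{-1}(pc)$. Then $V_t=Y_t+v(t,L_t)$ is a martingale ending at $Y_1$, so it is the untreated outcome regression. Optional stopping gives
\begin{equation}\label{ident}
g=E\{q(Y-Y_S)\}-\theta,\qquad\theta=E\{q\,v(S,L_S)\}.
\end{equation}
Only $\theta$ is difficult to estimate. We estimate it one coordinate at a time, so take $q$ scalar until Section 4.

Define $\mu$ by $E\{q\,u(S,L_S)\}=\ip{\mu}{u}$ for bounded $u$, so that $|\mu|\le p\lambda$. Let $w=(A')^{-1}\mu$ and
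\[
I(\omega,u)=\int_0^S\omega\,du(t,L_t),\qquad
\phi(\omega,u)=q\,u(S,L_S)+\int_0^S\omega\,dY_t+I(\omega,u).
\]
It\^o's formula gives $EI(\omega,u)=-\ip{\omega}{Au}$, and hence
\begin{equation}\label{dr}
E\phi(\omega,u)=\theta-\ip{w-\omega}{A(v-u)} .
\end{equation}
Thus $\phi$ is doubly robust in $(w,v)$. Unlike $\lambda$, both $w$ and $v$ have two Sobolev derivatives in space at every law in $\cP$.

\section{Asymptotic results of a higher-order estimator}

Put $\bar d=\max(d,5)$ and $h=n^{-1/(\bar d+2)}$. Discard at most seven patients so that $8$ divides $n$, and split the sample in half. The construction has three steps.

\emph{Step 1: a preliminary fit.} For each $i\ge0$ with $2^i\le1/h$, divide $\cQ$ into cells $\cC$ of side $2^{-i}$, duration $4^{-i}$ and volume $|\cC|$. The integrals over $\cC$ of the six functions $p$, $pa$, $pb$, $pc$, $p\lambda$, $\mu$ are the expectations of
\begin{equation}\label{cells}
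\int_0^S1_\cC\,dt,\quad\int_0^S1_\cC\,d\langle L\rangle_t,\quad\int_0^S1_\cC\,dL_t,\quad\int_0^S1_\cC\,dY_t,\quad1_\cC(T,L_S),\quad q1_\cC(T,L_S).
\end{equation}
Estimate the six cell averages by sample means over the first half, divided by $|\cC|$. Choose a law $P_0\in\cP$ and a function $\mu_0$ with $|\mu_0|\le p_0\lambda_0$ whose cell averages match all these estimates. The tolerance is $(\log n)^2(n|\cC|)^{-1/2}$ for the last four functions, and $2^{-i}$ times this for the first two. For measurability, take the first match in a fixed countable list whose vectors of cell averages are dense among those of all candidates. If there is no match, take the first entry. A subscript $0$ denotes quantities computed from $(P_0,\mu_0)$, and $G_0=A_0^{-1}$.

\emph{Step 2: the residuals.} Put
\[
\alpha=\mu-A'w_0,\qquad\beta=pc-Av_0,\qquad R=A_0-A .
\]
Let $\mathbb P_1,\dots,\mathbb P_4$ be the empirical measures of four equal parts of the second half. Given the first half, the following estimators are independent and unbiased:
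\begin{gather*}
\ip{\hat\alpha}{u}=\mathbb P_1\{q\,u(S,L_S)+I(w_0,u)\},\qquad
\ip{\omega}{\hat\beta}=\mathbb P_2\Big\{\int_0^S\omega\,dY_t+I(\omega,v_0)\Big\},\\
\ip{\omega}{\hat R_ju}=\ip{\omega}{A_0u}+\mathbb P_jI(\omega,u)\qquad(j=3,4).
\end{gather*}

\emph{Step 3: bias correction.} Multiplying the real Fourier basis of $\mathbb T^d$, with frequencies $\xi$, by $\sqrt2\cos\{\pi(j-\frac12)t\}$ for $j\ge1$ gives an orthonormal basis of $L^2(\cQ)$, called the cosine basis. The sine basis uses $\sqrt2\sin\{\pi(j-\frac12)t\}$ instead. Let $\Pi_K$ and $\Pi'_K$ project onto the elements of these two bases with $j\le K^2$ and $|\xi|_\infty\le K$. With $\iota=1/(4\bar d)$, set
\[
K_2=h^{-2},\qquad K_3=h^{-3/2-\iota},\qquad K_4=h^{-1-\iota},\qquad\Gamma_k=\Pi_{K_k}G_0\Pi'_{K_k}.
\]
To the mean of $\phi(w_0,v_0)$ over the second half, add
\begin{equation}\label{corr}
\ip{\hat\alpha}{\Gamma_2\hat\beta}+\ip{\hat\alpha}{\Gamma_3\hat R_3\Gamma_3\hat\beta}+\ip{\hat\alpha}{\Gamma_4\hat R_3\Gamma_4\hat R_4\Gamma_4\hat\beta}.
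\end{equation}
Each term is a product of finite matrices. Repeat with the halves exchanged, and let $\hat\theta$ be the average of the two results.

\begin{theorem}[Asymptotic expansion]\label{t1}
For every $d\ge1$, uniformly over $P\in\cP$,
\[
\hat\theta-\theta=(P_n-P)\phi(w,v)+O_p(n^{-4/(\bar d+2)})+o_p(n^{-1/2}).
\]
In particular $\hat\theta-\theta=O_p(\varepsilon_n)$, and $\hat\theta$ is asymptotically linear if $d\le5$.
\end{theorem}

\section{Goodness-of-fit test}

Let $\hat g=P_n\{q(Y-Y_S)\}-\hat\theta$ and $\hat D=P_n(qx^\top)$. Let $\psi_P$ minimize $|g-D\psi|$, and put
\[
\Phi=q(Y-Y_S-x^\top\psi_P)-\phi(w,v),\qquad\Sigma=\mathrm{var}(\Phi).
\]
Let $\hat\Sigma$ be the sample variance of $\Phi$ after two substitutions: $\psi_P$ is replaced by the minimizer of $|\hat g-\hat D\psi|$, and $(w,v)$ by the preliminary fit from the half not containing the patient. Define
\[
GOF=n\min_\psi(\hat g-\hat D\psi)^\top\hat\Sigma^{-1}(\hat g-\hat D\psi),
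\]
and let $\hat\psi$ attain the minimum.

\begin{theorem}[Goodness-of-fit test]\label{t2}
Let $d\le5$. Consider any sequence of laws in $\cP_*$ along which the eigenvalues of $\Sigma$ are at least $1/B$ and
\[
n\min_\psi(g-D\psi)^\top\Sigma^{-1}(g-D\psi)\to\Theta\in[0,\infty].
\]
If $\Theta<\infty$, then $GOF$ converges in distribution to a chi-squared variable with $\nu$ degrees of freedom and noncentrality $\Theta$. If $\Theta=\infty$, then $GOF\to\infty$ in probability. If the laws satisfy $H_0$, then $GOF\to\chi^2(\nu)$ and $(n\hat D^\top\hat\Sigma^{-1}\hat D)^{1/2}(\hat\psi-\psi)$ is asymptotically standard normal.
\end{theorem}

To describe what any test can achieve, let $\mathcal R_n(\varepsilon)$ be the infimum over all tests of
\[
\sup_{P\in\cP_*:\,H_0}\mathrm{pr}(\text{reject})+\sup_{P\in\cP_*:\,\Lambda(P)\ge\varepsilon}\mathrm{pr}(\text{accept}).
\]

\begin{theorem}[Detection boundary]\label{t3}
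Let $d\ge1$ and let $\varepsilon_n$ be as in (\ref{rate}).
\begin{itemize}
\item[(i)] $\lim_{C\to\infty}\limsup_n\mathcal R_n(C\varepsilon_n)=0$.
\item[(ii)] Suppose that on $\{T\le1\}$ the variables $q$ and $x$ are continuous functions of $(T,L_T)\in\cQ$. Suppose also that the coordinates of $q$ are linearly independent, and that every singular value of $\bar D=\int_\cQ qx^\top\exp(-t)$ exceeds $1/B$. Then $\lim_{C\to0}\liminf_n\mathcal R_n(C\varepsilon_n)=1$. This remains true if $a$ is known to be the identity.
\end{itemize}
\end{theorem}

Full proofs are in the Supplementary Material below. The exponent can be understood as follows. Bounded fluctuations of $c$ on cells of side $\eta$ and duration $\eta^2$ move the outcome regression by about $\eta^2$. They confound the analysis if they are correlated with fluctuations of $\lambda$. Such a correlation can be arranged to be invisible in the record of a single patient, and pairs of patients carry total information of order $n^2\eta^{d+2}$ about it. Confounding of size $\eta^2=n^{-4/(d+2)}$ is therefore undetectable. The corrections (\ref{corr}) remove the confounding at all coarser scales.

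\begin{remark}[Estimation]
Take $m=0$ and $q=1(T\le1)$. Then $g=E(Y-Y_1)$ is the average effect of treatment as it was actually given. Any estimator of $g$ yields a test, so Theorems \ref{t1} and \ref{t3}(ii) show that $\varepsilon_n$ is also the minimax rate, in probability, for estimating this effect over $\cP$.
\end{remark}

\begin{remark}[Comparison with known nuisance functions]
Let $H=Y-x^\top\psi$. For a bounded predictable weight $\tilde q_t$ computed from the observed history, the continuous-time form of the Yang--Lok estimating function (see Yang, 2018), with the true nuisance functions, is
\[
\int_0^S\tilde q_t(H-V_t)\{d1(T\le t)-\lambda\,dt\}=q(H-V_S)-\int_0^S\Xi_t\,dV_t .
\]
Here $\Xi_t=\int_0^t\tilde q_s\lambda\,ds$ and $q=(\tilde q_T-\Xi_T)1(T\le1)$, and the equality is integration by parts. For this $q$, under $H_0$, we have $\Phi=q(H-V_S)-\int_0^Sw\,dV_t$. The same integration by parts gives
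\[
\ip{w}{Au}=E\{q\,u(S,L_S)\}=-E\int_0^S\Xi_t\,du(t,L_t)
\]
whenever $Au$ is bounded, so $w(t,L_t)=E(\Xi_t\mid L_t,T>t)$. Under $H_0$, the term $q(H-V_S)$ is uncorrelated with both stochastic integrals. If $d\langle V\rangle_t/dt$ is a function of $(t,L_t)$, Jensen's inequality then shows that $\Sigma$ is at most the variance of the Yang--Lok function. This choice of $q$ involves $\lambda$, but a wrong guess of $\lambda$ in choosing $q$ does not affect the level in Theorem \ref{t2}.
\end{remark}

\section{Extension to censoring before treatment}

Loss to follow-up before treatment needs no separate model. Let $T$ be the earlier of initiation and loss, suppose that (C3) holds for this $T$, and record in $\mathcal H$ which event occurred. For lost patients set $q=0$, $x=0$ and $Y=Y_S$, and let $H_0$ refer to those who start treatment during follow-up. Theorems \ref{t1}, \ref{t2} and \ref{t3}(i) hold unchanged, because their proofs use only that $q$ and $x$ are bounded, observed, known at time $T$, and zero when $T=\infty$. Loss after initiation is not covered.

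\section{Discussion}

Under (C1)--(C4), the treatment effect model can be tested separately from the functional forms of the nuisance models, at the parametric rate, with up to six confounders. The Markov conditions remain substantive assumptions. Every confounder must diffuse and be observed continuously without error, which excludes monthly visits and continuous baseline confounders such as age. We have not treated unbounded state spaces.

The test checks the chosen restrictions and is not an omnibus test. The alternatives in our lower bound for $d>6$ vary on a fine scale, and we do not exclude a faster rate against one prescribed smooth alternative. At $d=6$ we obtain the parametric rate but claim no chi-squared limit. Finally, the preliminary fit was chosen to simplify the proof. We have not studied its computation or the finite-sample behaviour of the test.

\section*{Supplementary material}

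In Sections S1--S4, constants $C$ depend only on $d$ and $B$. We write $X\preceq X'$ if $X\le C_\epsilon n^\epsilon X'$ for every $\epsilon>0$, uniformly over $\cP$. The Riemann sums defining our stochastic integrals converge in mean square uniformly over $\cP$, so these integrals are statistics.

\subsection*{S1. Parabolic estimates}

Let $W^{2,1}_r$ be the space of $u$ with $u,\partial_tu,\nabla u,\nabla^2u\in L^r(\cQ)$. Call $u$ regular if it lies in $W_r^{2,1}$ for all $r<\infty$. Let $\|u\|_{\rm e}=\operatorname{ess\,sup}_t\|u(t,\cdot)\|_{L^2}+\|\nabla u\|$, and let $\tilde b=b-\frac12\nabla\cdot a$, which is bounded. We use the following standard results in their periodic form.

\begin{itemize}
\item[(F1)] The equation $\partial_tp=\nabla\cdot(\frac12a\nabla p-\tilde bp)-\lambda p$ has a fundamental solution with two-sided Gaussian bounds (Aronson, 1968). Away from its initial time, a bounded solution has $\nabla p\in L^r$ for every $r<\infty$ (Krylov, 2007). By parabolic Sobolev embedding, it is then H\"older continuous of every order below one for the distance $|t-s|^{1/2}+|l-l'|$.
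\item[(F2)] Let $a$ satisfy (C1), let $b'$ be bounded in every $L^r$, $r<\infty$, and let $c'$ be bounded. For $2\le r<\infty$, the problem $\partial_tu-\frac12a:\nabla^2u+b'\cdot\nabla u+c'u=f$, $u(0,\cdot)=0$, has a unique solution in $W_r^{2,1}$, and $\|u\|_{W_r^{2,1}}\le C_r\|f\|_{L^r}$. The same holds with time reversed (Ladyzhenskaya et al., 1968, Section IV.9).
\item[(F3)] The $W^{2,1}_{d+3}$ norm controls a H\"older norm of $u$ and of $\nabla u$. Also $\|u\|_{L^{2(d+2)/d}}\le C\|u\|_{\rm e}$ and $\|\nabla u\|_{\rm e}\le C\|u\|_{W_2^{2,1}}$ (Ladyzhenskaya et al., 1968, Section II.3). It\^o's formula holds for regular functions (Krylov, 1980, Section 2.10).
\end{itemize}

The density $p$ solves the Fokker--Planck equation in (F1) from time $-1$, with $\lambda=0$ for $t<0$. Hence, uniformly over $\cP$, we have $1/C\le p\le C$ on $\cQ$ and $\|\nabla p\|_{L^r}\le C_r$, and $p$ and $pa$ are H\"older of every order below one.

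Let $\mathcal V$ and $\mathcal W$ be the subspaces of $W_2^{2,1}$ vanishing at $t=1$ and $t=0$, respectively. By (F2), $A:\mathcal V\to L^2$ and $A':\mathcal W\to L^2$ are isomorphisms, and $v,w,v_0,w_0$ are bounded in every $W_r^{2,1}$. Testing the Fokker--Planck equation against $\omega u$ gives $\ip{\omega}{Au}=\ip{A'\omega}{u}$ for smooth $\omega\in\mathcal W$ and $u\in\mathcal V$, and then for all such functions by density. Thus $G=A^{-1}$ has adjoint $G^*=(A')^{-1}$.

For a basis element $e$ with indices $(j,\xi)$ put $\ell_e^2=j+|\xi|^2$. Define $|f|_s^2=\sum_e\ell_e^{2s}\ip{f}{e}^2$ using the cosine basis, and $|f|'_s$ likewise using the sine basis. Termwise differentiation shows that $|\cdot|_2$ on $\mathcal V$ and $|\cdot|'_2$ on $\mathcal W$ are equivalent to the $W_2^{2,1}$ norm. The \emph{mirror image} of a statement exchanges the two bases, $u$ with $\omega$, $\alpha$ with $\beta$, and each operator with its adjoint.

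For $\Gamma\in\{G,G_0,\Gamma_k\}$ we have
\begin{equation}\label{green}
|\Gamma f|_s\le C|f|'_{s-2}\qquad(s=0,1,2),
\end{equation}
together with its mirror image. Indeed, $s=2$ is (F2) for $A$ or $A_0$, $s=0$ is the dual of (F2) for $A'$ or $A_0'$, and $s=1$ follows by interpolation. The projections are contractions in their own scales. Writing $G_0-\Gamma_k=(1-\Pi_{K_k})G_0+\Pi_{K_k}G_0(1-\Pi'_{K_k})$, we also get
\begin{equation}\label{trunc}
\|(G_0-\Gamma_k)f\|\le CK_k^{-2}\|f\|.
\end{equation}

Finally, put $\langle\xi\rangle^2=1+|\xi|^2$. Since $\bar d\ge\max(d,5)$, for every $\xi'$ and $k=0,2,4$,
\begin{equation}\label{sums}
\sum_{j\le K^2}\ell_e^{-2}\le C\log(2K),\qquad
\sum_j\ell_e^{-4}\le C\langle\xi\rangle^{-2},\qquad
\sum_{|\xi|_\infty\le K}\langle\xi+\xi'\rangle^{-k}\le CK^{\bar d-k}.
\end{equation}

\subsection*{S2. Second moments}

\begin{lemma}\label{l1}
For regular $u\in\mathcal V$ and $\omega\in\mathcal W$, the following bounds and their mirror images hold.
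\begin{itemize}
\item[(a)] $EI(\omega,u)^2\le C\|\omega\|^2\|u\|^2_{W^{2,1}_{d+3}}$ and $EI(\omega,u)^2\le C\|\omega\|_\infty^2|u|_2^2$.
\item[(b)] If $u=\Pi_Ku$ and $s\in\{1,2\}$, then, summing over the sine basis of the range of $\Pi_K'$,
\[
\sum_e\ell_e^{-2s}EI(e,u)^2\le C\log(2K)\,K^{\bar d+2-2s}|u|_1^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $\cD^\pm=\partial_t\pm\frac12\nabla\cdot(a\nabla)$ and $d\tilde L=\tilde b\,dt+a^{1/2}dW$, so that $du=\cD^+u\,dt+\nabla u\cdot d\tilde L$. Since $p$ is bounded, $E(\int_0^SF\cdot d\tilde L)^2\le C\|F\|^2$.

Let $\|f\|_*=\sup\{\ip{f}{y}:\|y\|_{\rm e}\le1\}$. For $f$ in every $L^r$, let $y\in\mathcal V$ solve $\cD^+y=f$. Multiplying by $y$ and integrating over $[t,1]\times\mathbb T^d$ gives $\|y\|_{\rm e}\le C\|f\|_*$. Moreover,
\[
\int_0^Sf\,dt=y(S,L_S)1(T\le1)-y(0,L_0)-\int_0^S\nabla y\cdot d\tilde L .
\]
The densities $p\lambda$ of $(T,L_T)$ and $p(0,\cdot)$ of $L_0$ are bounded, so $E(\int_0^Sf\,dt)^2\le C\|f\|_*^2$. Consequently
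\begin{equation}\label{I1}
EI(\omega,u)^2\le C(\|\omega\nabla u\|^2+\|\omega\cD^+u\|_*^2).
\end{equation}
It\^o's product rule gives
\[
I(\omega,u)=(\omega u)(S,L_S)-\int_0^Su\nabla\omega\cdot d\tilde L-\int_0^S\{u\cD^-\omega+\nabla\cdot(ua\nabla\omega)\}dt .
\]
Since $\|\nabla\cdot F\|_*\le\|F\|$, it follows that
\begin{equation}\label{I2}
EI(\omega,u)^2\le C(\|u\omega\|^2+\|u\nabla\omega\|^2+\|u\cD^-\omega\|_*^2).
\end{equation}
We have $\|f\|_*\le\|f\|$, and (F3) with H\"older's inequality gives $\|ff'\|_*\le C\|f\|\|f'\|_{L^{d+2}}$. Part (a) now follows from (\ref{I1}) and (F3).

For (b), let $f=\cD^+u$, so that $\|f\|\le CK|u|_1$, and let $f_{\xi'}(t)$ be its spatial Fourier coefficients. Multiplication by $e$ shifts spatial frequencies by $\pm\xi$, so
\[
\|ef\|_*^2\le C\sum_\pm\sum_{\xi'}\langle\xi'\pm\xi\rangle^{-2}\int_0^1|f_{\xi'}|^2dt .
\]
By (\ref{sums}), with the Cauchy--Schwarz inequality in $\xi$ when $s=2$,
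\[
\sum_e\ell_e^{-2s}\|ef\|_*^2\le C\log(2K)K^{\bar d-2s}\|f\|^2,\qquad
\sum_e\ell_e^{-2s}\|e\nabla u\|^2\le C\log(2K)K^{\bar d+2-2s}|u|_1^2 .
\]
This proves (b). The mirror images follow in the same way from (\ref{I2}).
\end{proof}

\subsection*{S3. The preliminary fit}

Put $R'=A_0'-A'$.

\begin{lemma}\label{l2}
With probability tending to one uniformly over $\cP$, for all $u\in\mathcal V$ and $\omega\in\mathcal W$:
\begin{itemize}
\item[(a)] $\|Ru\|\preceq h|u|_2+|u|_1$ and $\|R'\omega\|\preceq h|\omega|'_2+|\omega|'_1$;
\item[(b)] $|\ip{\omega}{Ru}|\preceq h|\omega|_1'|u|_1$;
\item[(c)] $\|\alpha\|_{L^r}+\|\beta\|_{L^r}\le C_r$ for $r<\infty$, and $|\alpha|_{-1}+|\beta|'_{-1}\preceq h$.
\end{itemize}
\end{lemma}

\begin{proof}
There are $O(n)$ cells, and a cell of level $i$ has $n|\cC|\ge(h2^i)^{-(d+2)}\ge1$. In (\ref{cells}), the first two variables are bounded by $C4^{-i}$ and the last two by one. All four have mean absolute value at most $C|\cC|$. By Bernstein's inequality and a union bound, their estimated cell averages are all within half the tolerance, with probability tending to one. The same argument bounds the total time spent by the sample in each cell by $Cn|\cC|\log n$. For the remaining two variables, apply Bernstein's inequality to the drift parts. Apply the exponential inequality for continuous martingales to the summed martingale parts, whose quadratic variations are bounded by a multiple of this total time. Thus the truth matches to within half the tolerance, and the list contains a match. We work on this event and write $\delta F=F-F_0$.

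The finest cells have side between $h$ and $2h$, so H\"older continuity gives
\begin{equation}\label{sup}
\|\delta p\|_\infty+\|\delta(pa)\|_\infty\preceq h .
\end{equation}
For $F\in\{pb,pc,p\lambda,\mu\}$, $N\ge1$ and smooth $f$, we claim that
\begin{equation}\label{weak}
|\ip{\delta F}{f}|\preceq\min(1,hN)\big(\|f\|_{L^1}+N^{-1}\|\nabla f\|_{L^1}+N^{-2}\|\partial_tf\|_{L^1}\big).
\end{equation}
Normalize the last bracket to one. The bound by one holds because $\delta F$ is bounded. Let $\mathsf E_i$ average over cells of level $i$, and let $i_0$ be the finest level. Poincar\'e's inequality gives $\|f-\mathsf E_if\|_{L^1}\le C\min(1,N2^{-i}+N^24^{-i})\le CN2^{-i}$. The tolerances give $\|\mathsf E_i\delta F\|_\infty\preceq h2^i$. In the decomposition
\[
f=\mathsf E_0f+\sum_{i=1}^{i_0}(\mathsf E_i-\mathsf E_{i-1})f+(f-\mathsf E_{i_0}f),
\]
each of the $O(\log n)$ terms therefore contributes $\preceq hN$. This proves (\ref{weak}).

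(a) By (\ref{A}), (\ref{Ap}) and (\ref{sup}), only the term $\{\nabla\cdot\delta(pa)\}\cdot\nabla\omega$ needs attention. Its coefficient is bounded in $L^r$ for every finite $r>d+2$. With $\epsilon=(d+2)/r$, H\"older's inequality and (F3) bound its $L^2$ norm by
\[
C_r(|\omega|'_1)^{1-\epsilon}(|\omega|'_2)^\epsilon\le C_rh^{-\epsilon}(|\omega|'_1+h|\omega|'_2).
\]

(b) Decompose $u=\sum_Nu_N$ over dyadic $N$, with $u_1=\Pi_1u$ and $u_N=(\Pi_N-\Pi_{N/2})u$. Decompose $\omega$ likewise in the sine basis. Let $N_-=\min(N,N')$ and $N_+=\max(N,N')$. Then
\begin{equation}\label{block}
|\ip{\omega_{N'}}{Ru_N}|\preceq\{hN_-^2+N_-\min(1,hN_+)\}\,\|\omega_{N'}\|\,\|u_N\| .
\end{equation}
For $N\le N'$, this follows from (\ref{A}), (\ref{sup}), and (\ref{weak}) applied to the coordinates of $\omega_{N'}\nabla u_N$ at frequency $N'$. For $N>N'$, write the left side as $|\ip{R'\omega_{N'}}{u_N}|$. If $hN\ge1$, use (a). If $hN<1$, use (\ref{Ap}) and integrate the term containing $\nabla\cdot\delta(pa)$ by parts in space. By (\ref{sup}) that term is $\preceq hNN'\|\omega_{N'}\|\|u_N\|$, and (\ref{sup}) and (\ref{weak}) bound the other terms.

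After division by $NN'$, the factor in braces in (\ref{block}) is $hN_-/N_++\min(h,1/N_+)$. As matrices indexed by dyadic $(N,N')$, the first summand has operator norm at most $Ch$ by Schur's test. The second has Hilbert--Schmidt norm at most $Ch\log n$. This proves (b).

(c) The $L^r$ bounds follow from those for $v_0$ and $w_0$. Next, $\beta=\delta(pc)+Rv_0$ and $\alpha=\delta\mu+R'w_0$. Part (b) bounds the second summands. By (\ref{weak}),
\[
|\ip{\delta(pc)}{\omega}|\preceq\sum_N\min(1,hN)\|\omega_N\|\preceq h|\omega|_1',
\]
and the same argument applies to $\delta\mu$.
\end{proof}

\subsection*{S4. Proof of Theorem \ref{t1}}

Condition on a first half for which Lemma \ref{l2} holds. Recall that $n=h^{-(\bar d+2)}$.

\emph{Bias.} Since $v-v_0=G\beta$ and $w-w_0=G^*\alpha$, equation (\ref{dr}) gives $\theta=E\phi(w_0,v_0)+\ip{\alpha}{G\beta}$. Iterating $G=G_0+G_0RG$,
\[
\ip{\alpha}{G\beta}=\sum_{k=2}^4\ip{\alpha}{(G_0R)^{k-2}G_0\beta}+\ip{\alpha}{(G_0R)^3G\beta}.
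\]
The last term is $\preceq h^5$ in absolute value, by (\ref{green}) and Lemma \ref{l2}(b,c). The difference between the $k$th term and the expectation of the corresponding term of (\ref{corr}) is
\begin{equation}\label{tele}
\sum_{i+j=k-2}\ip{(R'\Gamma_k^*)^i\alpha}{(G_0-\Gamma_k)(RG_0)^j\beta}.
\end{equation}
For $k=2$, this is at most $CK_2^{-2}=Ch^4$ in absolute value, by (\ref{trunc}). For $k=3,4$, put $\|f\|_\circ=\|f\|+h^{-1}|f|'_{-1}$. Lemma \ref{l2} and (\ref{green}) give $\|\beta\|_\circ\preceq1$ and $\|RG_0f\|_\circ\preceq h\|f\|_\circ$. Hence $\|(RG_0)^j\beta\|\preceq h^j$, and the mirror argument gives $\|(R'\Gamma_k^*)^i\alpha\|\preceq h^i$. So (\ref{tele}) is $\preceq K_k^{-2}h^{k-2}=h^{4+2\iota}$ in absolute value. The total bias is $O(h^4)$.

\emph{Variance of the corrections.} Write $\hat\alpha=\alpha+\tilde\alpha$, $\hat\beta=\beta+\tilde\beta$ and $\hat R_j=R+\tilde R_j$, and expand the term of order $k$ in (\ref{corr}). It suffices to show that each product containing a centred factor has second moment $O(h^8)+o(1/n)$. Put $\Gamma=\Gamma_k$, $K=K_k$ and $U=K^{\bar d}/n$. For fixed $u=\Pi_Ku$, Lemmas \ref{l1} and \ref{l2}, with (\ref{green}) and (\ref{sums}), give
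\begin{align*}
E\ip{\tilde\alpha}{u}^2&\le C\|u\|^2/n,&
|\Gamma\beta|_1^2&\preceq h^2,&
|\Gamma Ru|_1^2&\preceq h^2|u|_1^2,\\
E|\Gamma\tilde\beta|_1^2&\preceq U,&
E\|\Gamma\tilde\beta\|^2&\le CUK^{-2},\\
E|\Gamma\tilde R_ju|_1^2&\preceq U|u|_1^2,&
E\|\Gamma\tilde R_ju\|^2&\preceq UK^{-2}|u|_1^2 .
\end{align*}
The factors are independent, so these bounds can be applied successively.

Suppose that a product begins with $\tilde\alpha$ and has $s$ centred factors. Its second moment is $\preceq n^{-1}U^{s-1}h^{2(k-s)}$, with a further factor $K^{-2}$ if $s=k$. The cases are as follows.
\begin{itemize}
\item For $k=2$ and $s=1$ the bound is $h^2/n$. For $k=s=2$, only bounds with a fixed constant are used, and they give $CK_2^{\bar d-2}/n^2=Ch^8$.
\item For $k=3$, $U=h^{7/4-\bar d/2}$. The bounds for $s=1,2,3$ are at most $h^4/n$, $h^{23/4+\bar d/2}$ and $h^{17/2}$. The last two exponents exceed $8$, because $\bar d\ge5$.
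\item For $k=4$, $U=h^{7/4}$, and every bound is at most $h^{21/4}/n$.
\end{itemize}
Products ending with $\tilde\beta$ are covered by the mirror argument.

The remaining products are $\ip{\Gamma^*\alpha}{\tilde R_3u}$ with $u=\Gamma_3\beta$, $\Gamma_4R\Gamma_4\beta$ or $\Gamma_4\tilde R_4\Gamma_4\beta$, and the mirror image of the second of these. In the first two cases $|u|_2\le C$. In the third, $E|u|_2^2\preceq K_4^2h^{7/4}h^2$, which tends to zero. By Lemma \ref{l1}(a), the second moment is at most $C\|\Gamma^*\alpha\|_\infty^2/n$.

To bound this supremum norm, note that $\Pi_K$ and $\Pi'_K$ are rectangular Fourier partial sums after reflection in time. Their norms on $L^r$, $1\le r\le\infty$, are therefore at most $C\log^{d+1}(2K)$. By (F2) and (F3), $y=G_0^*\Pi_K\alpha$ has a H\"older norm $\preceq1$. Also $\|y\|\le C|\alpha|_{-1}\preceq h$. Interpolating between these bounds shows that $\|y\|_\infty$ is at most a constant times a fixed negative power of $n$. Hence $\|\Gamma^*\alpha\|_\infty=\|\Pi_K'y\|_\infty\to0$, and likewise $\|\Gamma\beta\|_\infty\to0$. The remaining products thus have second moment $o(1/n)$.

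\emph{The linear term.} We have
\[
\phi(w_0,v_0)-\phi(w,v)=q(v_0-v)(S,L_S)+I(w,v_0-v)+\int_0^S(w_0-w)dY_t+I(w_0-w,v_0).
\]
By Lemma \ref{l1}(a), (\ref{green}) and Lemma \ref{l2}(c),
\begin{equation}\label{phi}
E\{\phi(w_0,v_0)-\phi(w,v)\}^2\le C(\|v_0-v\|^2+\|w_0-w\|^2)\preceq h^2 .
\end{equation}
The centred sample means of the two functions therefore differ by $o_p(n^{-1/2})$. Averaging over the two halves completes the proof. \qed

\subsection*{S5. Proofs of Theorems \ref{t2} and \ref{t3}(i)}

By Theorem \ref{t1} and (\ref{ident}), $\hat g-g=O_p(\varepsilon_n)$ and $\hat D-D=O_p(n^{-1/2})$ uniformly. On $\cP_*$, $g$ is bounded, and the projection onto the columns of $D$ is a locally Lipschitz function of $D$ with a uniform constant. Hence $\hat\Lambda=\min_\psi|\hat g-\hat D\psi|$ equals $\Lambda(P)+O_p(\varepsilon_n)$. Rejecting when $\hat\Lambda>C\varepsilon_n/2$ proves Theorem \ref{t3}(i).

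Now let $d\le5$ and put $r_n=n^{1/2}(g-D\psi_P)$. Theorem \ref{t1} gives
\[
n^{1/2}(\hat g-\hat D\psi_P)=r_n+n^{1/2}(P_n-P)\Phi+o_p(1).
\]
Since $v$, $\nabla v$ and $w$ are bounded, (C4) and the Burkholder inequality bound the fourth moment of $\Phi$ uniformly. So Lyapunov's central limit theorem applies along the sequence of laws. By (\ref{phi}) and consistency of the least squares estimate of $\psi_P$, we have $\hat\Sigma-\Sigma=o_p(1)$.

Let $\hat Q$ project onto the orthogonal complement of the columns of $\hat\Sigma^{-1/2}\hat D$, and let $Q$ be its population version, which has rank $\nu$. Then
\[
GOF=n|\hat Q\hat\Sigma^{-1/2}(\hat g-\hat D\psi_P)|^2,\qquad\hat Q-Q=o_p(1).
\]
The quantity $|Q\Sigma^{-1/2}r_n|^2$ tends to $\Theta$ and is within constant factors of $|r_n|^2$. If $\Theta<\infty$, Slutsky's lemma along subsequences gives the stated limit. If $\Theta=\infty$, then $GOF^{1/2}\ge\{1/C-o_p(1)\}|r_n|-O_p(1)\to\infty$. Under $H_0$ we have $r_n=0$ and $\psi_P=\psi$, and the claim about $\hat\psi$ follows from the weighted least squares formula. \qed

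\subsection*{S6. Proof of Theorem \ref{t3}(ii)}

Constants may now depend also on $q$, $x$ and the fixed functions chosen below. In every law of this section, $a$ is the identity, $b=0$ before time $0$, $L_{-1}$ is uniform and $Y_0=0$. The process $M$ is a standard Brownian motion independent of $(L,T)$. Given $\mathcal H$ with $T\le1$, the increment $Y-Y_T$ is normal with variance one and a mean that depends on $z=(T,L_T)$. We call this the treated mean.

The reference law $\bar P$ has $b=0$, $c=0$, $\lambda=1$ and treated mean zero. It satisfies $H_0$, and under it $z$ has density $\bar\kappa=\exp(-t)$ on $\cQ$. Choose a unit vector $\vartheta$ with $\vartheta^\top\bar D=0$. Changing the treated mean to $\epsilon n^{-1/2}\vartheta^\top q$ gives $\Lambda\ge\epsilon n^{-1/2}\int(\vartheta^\top q)^2\bar\kappa$, and the Kullback--Leibler divergence of the samples is at most $C\epsilon^2$. This proves the result for $d\le6$. Assume from now on that $d>6$.

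\emph{Step 1: the perturbations.} Let the vector function $\bar\rho$ solve $(\partial_t-\frac12\Delta)\bar\rho=q\bar\kappa$ with $\bar\rho(0,\cdot)=0$. The continuous function $\vartheta^\top(q\bar\kappa+\bar\rho)$ is not identically zero. Otherwise $(\partial_t-\frac12\Delta+1)\vartheta^\top\bar\rho=0$, which would force $\vartheta^\top\bar\rho=0$ and then $\vartheta^\top q=0$. Fix a box $\mathcal O\subset\cQ$ such that $g_*=\int_{\mathcal O}(q\bar\kappa+\bar\rho)$ satisfies $\vartheta^\top g_*\ne0$.

Fix a smooth nonzero $\zeta$, with $0\le\zeta\le1$ and compact support in $(\frac12,1)\times(0,1)^d$. Let $u_*$ be the bounded solution on $[0,1]\times\mathbb R^d$ of $(\partial_t+\frac12\Delta)u_*=-\zeta$, $u_*(1,\cdot)=0$. For $t<\frac12$, $u_*(t,\cdot)$ is real analytic and positive, and it vanishes at infinity. It is therefore not harmonic on any open set. So there is a smooth $\varphi$ with compact support in $(0,\frac12)\times(0,1)^d$ such that $k_*=-\int\varphi\Delta u_*\ne0$. Scale $\varphi$ so that $|\varphi|$ and $|(\partial_t+\frac12\Delta)\varphi|$ are at most $1/4$. Since $\partial_tu_*=-\frac12\Delta u_*$ on the support of $\varphi$, integration by parts gives
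\begin{equation}\label{kstar}
k_*=\int\nabla\varphi\cdot\nabla u_*=-\int u_*(\partial_t+\tfrac12\Delta)\varphi .
\end{equation}

Let $1/\eta=\lceil(n^2/\epsilon)^{1/(d+2)}\rceil$, and divide $\cQ$ into cells of side $\eta$ and duration $\eta^2$. Index by $j$ the cells contained in $\mathcal O$. Write $[F]_j$ for the copy on cell $j$ of a function $F$ on the unit cell, with unchanged amplitude and extended by zero. For a vector of signs $\sigma=(\sigma_j)$ define
\[
f_\sigma=1+\eta^2\sum_j\sigma_j[\varphi]_j,\quad
b_\sigma=\frac{\nabla f_\sigma}{f_\sigma},\quad
\lambda_\sigma=1-\frac{(\partial_t+\frac12\Delta)f_\sigma}{f_\sigma},\quad
c_\sigma=\sum_j\sigma_j[\zeta]_j .
\]
Then $|b_\sigma|\le C\eta$, $\frac12\le\lambda_\sigma\le2$ and $|c_\sigma|\le1$. The pair $(b,\lambda)$ is perturbed only in the first half of each cell's duration, and $c$ only in the second half.

By Girsanov's theorem and It\^o's formula for $\log f_\sigma$, the likelihood ratio of $\{T,(L_t)_{0\le t\le S}\}$ under $(b_\sigma,\lambda_\sigma)$ relative to $\bar P$ is
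\[
\exp\Big\{\int_0^Sb_\sigma\cdot dL-\int_0^S(\tfrac12|b_\sigma|^2+\lambda_\sigma-1)dt\Big\}\lambda_\sigma(z)^{1(T\le1)}=f_\sigma(S,L_S)\,\lambda_\sigma(z)^{1(T\le1)} .
\]
This equals one if $T=\infty$. Otherwise it equals
\begin{equation}\label{lr}
1+\sum_j\sigma_j\chi_j(z),\qquad\chi_j=[\eta^2\varphi-(\partial_t+\tfrac12\Delta)\varphi]_j .
\end{equation}
Let $J(z)=\{j\}$ if $z$ lies in the first half of cell $j$. Let $J(z)=\emptyset$ otherwise, and also for untreated patients. The likelihood ratio thus depends on the signs only through $J(z)$. The density $\kappa_\sigma$ of $z$ is $\bar\kappa$ times (\ref{lr}). Each $\chi_j$ has cell average $O(\eta^2)$, so $\int qx^\top\kappa_\sigma\to\bar D$ uniformly in $\sigma$.

Let $v_\sigma$ be the function $v$ for $(b_\sigma,c_\sigma)$. Then $|v_\sigma|\le1$ and $|\nabla v_\sigma|\le C$. Write $\sigma^J$ for $\sigma$ with the signs in $J$ reversed. Define two families of laws:
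\begin{itemize}
\item $P_\sigma$ has coefficients $(b_\sigma,\lambda_\sigma,c_\sigma)$ and treated mean $v_\sigma(z)$.
\item $Q_\tau$ has coefficients $(b_{-\tau},\lambda_{-\tau},c_\tau)$ and treated mean $v_{\tau^{J(z)}}(z)$.
\end{itemize}
All these laws lie in $\cP_*$ for large $n$. Under $P_\sigma$, $\gamma=0$, so $H_0$ holds. Under $Q_\tau$ we have $v=-v_{-\tau}$, so $g$ equals
\[
g_\tau=\int_\cQ q(z)\,\kappa_{-\tau}(z)\{v_{\tau^{J(z)}}(z)+v_{-\tau}(z)\}\,dz .
\]

We need one comparison bound. The difference $v_\sigma-v_{\sigma^J}$ solves the backward equation with drift $b_\sigma$ and a bounded source supported on the union $\cC_J$ of the cells in $J$. By (F1),
\begin{equation}\label{flip}
|v_\sigma-v_{\sigma^J}|\le\Omega_J,\qquad 0\le\Omega_J\le C,\qquad\int_\cQ\Omega_J\le C|J|\eta^{d+2}.
\end{equation}
Here $\Omega_J$ is the integral over $\cC_J$ of a Gaussian upper bound, and it does not depend on $\sigma$.

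\emph{Step 2: separation.} Give the signs the uniform distribution. We show that
\begin{equation}\label{sep}
\eta^{-2}g_\tau\to2k_*g_*\quad\text{in probability}.
\end{equation}
By (\ref{flip}), reversing one sign changes $g_\tau$ by $O(\eta^{d+2})$. The Efron--Stein inequality bounds its variance by $C\eta^{d+2}=o(\eta^4)$. It remains to find its mean.

Since $\kappa_{-\tau}(z)=\kappa_{\tau^{J(z)}}(z)$, both summands of $g_\tau$ have mean $E\int q\kappa_\sigma v_\sigma$. This equals $E\int\rho_\sigma c_\sigma$, where
\[
\partial_t\rho_\sigma=\tfrac12\Delta\rho_\sigma-\nabla\cdot(b_\sigma\rho_\sigma)+q\kappa_\sigma,\qquad\rho_\sigma(0,\cdot)=0,
\]
coordinate by coordinate. The functions $\rho_\sigma$ are bounded by (F1), and they converge to $\bar\rho$ uniformly on $\cQ$ and in $\sigma$. To see this, use Duhamel's formula. The drift contributes $O(\eta)$, because the gradient of the heat kernel is integrable over space and time. The source $q(\kappa_\sigma-\bar\kappa)$ is bounded and its cell averages tend to zero uniformly. Its convolution with the integrable heat kernel therefore tends to zero uniformly.

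Fix $j$ and all other signs, and use subscripts $\pm$ for $\sigma_j=\pm1$. Let $u_j$ solve $(\partial_t+\frac12\Delta+b_+\cdot\nabla)u_j=-[\zeta]_j$ with $u_j(1,\cdot)=0$. Subtract the equations for $\rho_\pm$ and test against $u_j$ to obtain
\begin{equation}\label{dual}
\int(\rho_+-\rho_-)[\zeta]_j=\int_{\text{cell }j}\{2q\bar\kappa\chi_ju_j+\rho_-(b_+-b_-)\cdot\nabla u_j\}.
\end{equation}
The function $u_j$ vanishes after the end of cell $j$. Rescale that cell to the unit cell. Then $\eta^{-2}u_j$ solves the equation of $u_*$ on a torus of side $1/\eta$, with an added drift of size $O(\eta^2)$. By Duhamel's formula, it and its gradient differ by $O(\eta^2)$ from the periodization of $u_*$ and its gradient. Hence, uniformly on cell $j$ and in $j$ and the signs,
\[
u_j=\eta^2\{[u_*]_j+o(1)\},\quad\nabla u_j=\eta\{[\nabla u_*]_j+o(1)\},\quad b_+-b_-=2\eta\{[\nabla\varphi]_j+o(1)\}.
\]
By (\ref{kstar}), the right side of (\ref{dual}) is $2\eta^{d+4}\{k_*(q\bar\kappa+\bar\rho)(z_j)+o(1)\}$, where $z_j$ is the centre of the cell. Therefore
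\[
E\int\rho_\sigma c_\sigma=\frac12\sum_jE\int(\rho_+-\rho_-)[\zeta]_j=\eta^2\{k_*g_*+o(1)\},
\]
which proves (\ref{sep}). Since $D\to\bar D$ and $\vartheta^\top\bar D=0$, it follows that
\begin{equation}\label{sep2}
\mathrm{pr}\{\Lambda(Q_\tau)\ge|k_*\vartheta^\top g_*|\,\eta^2\}\to1 .
\end{equation}

\emph{Step 3: the mixtures are close.} Let $z_i$ be the initiation point of patient $i$. Put $\cJ=\bigcup_iJ(z_i)$ and $\cJ_i=\bigcup_{i'\ne i}J(z_{i'})$. We compare two joint laws of a sign vector $\sigma$ and the sample. In the first, $\sigma$ is uniform and the sample is drawn from $P_\sigma$. In the second, $\tau$ is uniform, the sample is drawn from $Q_\tau$, and then $\sigma=\tau^{\cJ}$.

For a given sample, $\tau\mapsto\tau^\cJ$ is a bijection, and $\sigma=-\tau$ on $\cJ$. By (\ref{lr}), the joint distribution of $\sigma$, the initiation times and the confounder paths is therefore exactly the same under the two laws. Given these variables, the outcomes are Gaussian. The drifts before treatment are $c_\sigma$ and $c_{\sigma^\cJ}$, respectively. The treated means of patient $i$ are $v_\sigma(z_i)$ and $v_{\sigma^{\cJ\setminus J(z_i)}}(z_i)$. The Kullback--Leibler divergence of the first joint law from the second is thus
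\begin{equation}\label{kl}
\frac12\sum_{i=1}^nE\Big[\int_0^{S_i}(c_\sigma-c_{\sigma^\cJ})^2(t,L_{i,t})\,dt+1(T_i\le1)\big(v_\sigma-v_{\sigma^{\cJ\setminus J(z_i)}}\big)^2(z_i)\Big],
\end{equation}
with the expectation taken under the first law.

Under that law, patient $i$ is independent of $\cJ_i$ given $\sigma$, and $|\cJ_i|\le n$. If $J(z_i)=\{j\}$, patient $i$ starts treatment before the support of $[\zeta]_j$ begins. So $\cJ$ can be replaced by $\cJ_i$ in the integral. Since $p$ is bounded, the integral has expectation at most $Cn\eta^{d+2}$. Next, $\cJ\setminus J(z_i)=\cJ_i$ unless $z_i$ lies in a cell of $\cJ_i$, an event of probability at most $Cn\eta^{d+2}$. By (\ref{flip}) and the boundedness of $\kappa_\sigma$, the second term also has expectation at most $Cn\eta^{d+2}$. Hence (\ref{kl}) is at most $Cn^2\eta^{d+2}\le C\epsilon$.

By Pinsker's inequality, the two mixture distributions of the sample are within $C\epsilon^{1/2}$ in total variation. Together with (\ref{sep2}), this gives
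\[
\liminf_n\mathcal R_n\big(|k_*\vartheta^\top g_*|\,\eta^2\big)\ge1-C\epsilon^{1/2}.
\]
Since $\eta^2\sim\epsilon^{2/(d+2)}n^{-4/(d+2)}$, $\mathcal R_n$ is nonincreasing and $\epsilon$ is arbitrary, the theorem follows. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa} 22, 607--694.
\item Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.
\item Christgau, A. M., Petersen, L. and Hansen, N. R. (2023). Nonparametric conditional local independence testing. \emph{Ann. Statist.} 51, 2116--2144.
\item Dalalyan, A. and Rei{\ss}, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. \emph{Probab. Theory Related Fields} 137, 25--47.
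\item Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.
\item Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. \emph{J. Mach. Learn. Res.} 21(167), 1--63.
\item Krylov, N. V. (1980). \emph{Controlled Diffusion Processes}. Springer.
\item Krylov, N. V. (2007). Parabolic and elliptic equations with VMO coefficients. \emph{Comm. Partial Differential Equations} 32, 453--475.
\item Ladyzhenskaya, O. A., Solonnikov, V. A. and Ural'tseva, N. N. (1968). \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society.
\item Lok, J. J. (2008). Statistical modeling of causal effects in continuous time. \emph{Ann. Statist.} 36, 1464--1507.
\item Lok, J. J. and DeGruttola, V. (2012). Impact of time to start treatment following infection with application to initiating HAART in HIV-positive patients. \emph{Biometrics} 68, 745--754.
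\item Mou, W. (2025). Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297.
\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Robins, J. M. (1998). Correction for non-compliance in equivalence trials. \emph{Statist. Med.} 17, 269--302.
\item Robins, J. M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. \emph{Ann. Statist.} 45, 1951--1987.
\item Robins, J. M., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statist. Med.} 16, 285--319.
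\item Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Statist.} 3, 1305--1321.
\item Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.
\item Yang, S. (2018). Semiparametric efficient estimation of structural nested mean models with irregularly spaced observations. arXiv:1810.00042.
\item Yang, S. and Lok, J. J. (2015). Doubly robust goodness-of-fit test of coarse structural nested mean models with application to initiating combination antiretroviral treatment in HIV-positive patients. arXiv:1508.06867.
\end{list}

\end{document}
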